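# Separable Utility from Few Experiments: Lower Bounds and Characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lara showed that a decision-maker M values all information more than a decision-maker L if and only if M is a fusion of L with another decision problem (additively separable utility). We study how far the hypothesis can be weakened, with finitely many states and comparisons made at every prior.

Suppose that payoffs lie in $[0,1]$, that L has at most $m$ actions, and that M is only known to value *one* experiment more: a fixed finite signal, diluted to strength $\delta$. With three or more states, the worst-case distance from M to a fusion of L is of order $\min\{1,\sqrt{m\delta}\}$ when the signal distributions are linearly independent. When they are distinct but linearly dependent, it is of order $\delta^{1/3}$ for each fixed $m\ge2$.

We also characterize the families of experiments that force exact separability, both for finite and for arbitrary action sets. No finite family does. Monotone likelihood ratio experiments do when both action sets are finite but, with three or more states, not in general.

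## 1 Introduction

Two growers, L and M, face a season that will be dry, normal or wet. Grower L picks one of a few crops, and we know nothing about the options of M. Both are offered an unreliable yes-or-no forecast. Whatever the prior belief, M gains at least as much from it as L does. Must the problem of M contain that of L as a separate component?

If M gains at least as much from *every* forecast, the answer is yes. This comparison is equivalent to convexity of the difference of the value functions [JO84, Whi22]. De Lara [DL25, DL26] showed that it holds exactly when M is equivalent to solving the problem of L and a second problem in parallel, with utilities added. Here we ask which experiments this conclusion needs, and how much of it survives with only one.

Return to the growers, with bounded payoffs. Suppose that the probability of "yes" differs between any two seasons by an amount of order $\delta$. We show that M is within $O(\delta^{1/3})$ of a separable problem. We also construct examples showing that the exponent $1/3$ cannot be improved, even if L has only two crops. With a forecast of full rank, the optimal exponent becomes $1/2$. In either case, M can stay at a constant distance from separability once L has about $1/\delta$ crops.

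Sect. 2 sets up decision-makers, experiments and the distance to separability. Sect. 3 states the main result, on a single experiment. Sect. 4 characterizes the families that force exact separability and discusses earlier work. Sect. 5 concludes. The longer proofs are in the Appendix.

## 2 Decision-makers and experiments

We recall the framework of [DL25] in §2.1, introduce experiments in §2.2, and measure the failure of separability in §2.3.

### 2.1 Decision-makers and fusion

The set $\mathcal K$ of states has $n\ge2$ elements. We write $\Delta$ for the simplex of beliefs, $\mathbf 1$ for the all-ones vector, and $\bar p=\mathbf 1/n$. The componentwise product is $x\circ y$, and $|x|$ is the Euclidean norm. Functions on $\Delta$ are extended to $\mathbb R_+^{\mathcal K}$ by positive homogeneity.

A *decision-maker* (DM) is a c-utility act set: a closed convex comprehensive set $G\subset\mathbb R^{\mathcal K}$ whose value function $\sigma_G(p)=\sup_{a\in G}\langle a,p\rangle$ is finite and continuous on $\Delta$. Every continuous convex function on $\Delta$ is the value function of exactly one DM [DL25].

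A set $A$ of acts *generates* $G$ if $\sigma_G=\sup_{a\in A}\langle a,\cdot\rangle$ on $\Delta$. A DM is *finite* if it is generated by finitely many acts. The *fusion* $L\otimes T$ is the Minkowski sum $L+T$, with value function $\sigma_L+\sigma_T$. We call $M$ *separable over* $L$ if $M=L\otimes T$ for some DM $T$. Throughout,
$$f=\sigma_M-\sigma_L .$$

**Theorem 1** ([DL25]). *The following are equivalent: $M$ values every information structure at least as much as $L$; the function $f$ is convex on $\Delta$; $M$ is separable over $L$.*

### 2.2 Experiments

An *experiment* $P=(P_k)_{k\in\mathcal K}$ specifies a signal distribution in each state. Put
$$\pi=\frac1n\sum_kP_k,\qquad X=\Big(\frac{dP_k}{d\pi}\Big)_{k\in\mathcal K},\qquad\theta=X-\mathbf 1 .$$
Expectations over signals are taken under $\pi$. Thus $X\in n\Delta$, $\mathbb E\theta=0$ and $\langle\mathbf 1,\theta\rangle=0$. For a function $F$ on $\Delta$, set
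$$D_PF(y)=\mathbb E\,F(y\circ X)-F(y).$$
By Bayes' rule, $D_P\sigma_G(p)$ is the value of $P$ to the DM $G$ at prior $p$.

**Definition 2.** The pair $(M,L)$ *passes* $P$ if $M$ values $P$ at least as much as $L$ at every prior, that is, if $D_Pf\ge0$.

### 2.3 Distance to separability

We define the distance to separability and the convexity defect by
$$d(M,L)=\inf_T\max_{p\in\Delta}|\sigma_M(p)-\sigma_{L\otimes T}(p)|,$$
$$\varepsilon(M,L)=\max_{x,y\in\Delta,\ \lambda\in[0,1]}\big[f(\lambda x+(1-\lambda)y)-\lambda f(x)-(1-\lambda)f(y)\big].$$
The next statement is a simple case of the Hyers–Ulam theorem [HU52].

**Proposition 3.** *We have $\varepsilon(M,L)\le2d(M,L)\le n\,\varepsilon(M,L)$.*

*Proof.* The convex envelope $\check f$ of $f$ is finite and lower semicontinuous on $\Delta$, hence continuous [GKR68]. Let $e=\max(f-\check f)$. Then $\check f+e/2$ is within $e/2$ of $f$. Conversely, if a convex function $F$ is within $t$ of $f$, then $F-t\le\check f$, so $e\le2t$. Hence $2d=e$.

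Clearly $\varepsilon\le e$. By Carathéodory's theorem, $\check f(p)$ is attained by a splitting of $p$ into at most $n+1$ beliefs. Induction on their number gives $e\le n\varepsilon$. ∎

The identity $2d=e$ says that $2d(M,L)$ is the largest amount by which $L$ can value an information structure above $M$.

## 3 Separability from a single experiment

We state the main result in §3.1 and explain its exponents in §3.2.

### 3.1 Lower and upper bounds

Fix an experiment $P$ with finitely many signals. For $\delta\in(0,1]$, its *dilution* $P^\delta$ is given by
$$P_k^\delta=(1-\delta)\pi+\delta P_k .$$
The signal is genuine with probability $\delta$ and is noise otherwise, and the DM is not told which. Dilution replaces $\theta$ by $\delta\theta$.

**Definition 4.** Let $\Gamma_P(m,\delta)$ be the supremum of $d(M,L)$ over the pairs that pass $P^\delta$, where $L$ is generated by at most $m$ acts in $[0,1]^{\mathcal K}$ and $M$ is generated by an arbitrary subset of $[0,1]^{\mathcal K}$.

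**Theorem 5.** *Let $P$ have finitely many signals. There are constants $c,C>0$, depending only on $P$, such that the following holds for all $m\ge2$ and $\delta\in(0,1]$.*

1. *If $n\ge3$ and the $P_k$ are linearly independent, then*
$$c\min\{1,(m\delta)^{1/2}\}\le\Gamma_P(m,\delta)\le C\min\{1,(m\delta)^{1/2}\}.$$
2. *If the $P_k$ are pairwise distinct but linearly dependent (so that $n\ge3$), then*
$$c\min\{1,(m\delta)^{1/3}\}\le\Gamma_P(m,\delta)\le C\,m\,\delta^{1/3}.$$
3. *If $n=2$ and $P_1\ne P_2$, then $c\delta\le\Gamma_P(m,\delta)\le C\delta$.*
4. *If two of the $P_k$ coincide, then $1/4\le\Gamma_P(m,\delta)\le1$.*

*Each lower bound is achieved by a pair of finite DMs that passes $P^t$ for every $t\in[\delta,1]$.*

The four cases cover all $P$, and in each the order in $\delta$ is sharp for fixed $m$. Item 1 is sharp jointly in $m$ and $\delta$. Item 2, which covers every coin with distinct biases when $n\ge3$, leaves a gap in the dependence on $m$.

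**Corollary 6.** *Let $P$ have finitely many signals and pairwise distinct $P_k$. Let $L$ be finite, and let $M$ be generated by a bounded set. If $(M,L)$ passes $P^{\delta_i}$ for a sequence $\delta_i\to0$, then $M$ is separable over $L$.*

*Proof.* After a common affine change of payoffs, Theorem 5 gives $d(M,L)=0$. So $f$ is convex by Proposition 3, and Theorem 1 applies. ∎

### 3.2 Interpretation of the exponents

The following informal account is made precise in §B.1. We give $M$ a value function shaped like a valley of width $\rho$, with curvature $1/\rho$ across it and a flat floor. We give $L$ about $m$ kinks, each of size $\rho/m$, that cross the valley. Information that moves beliefs along the floor is worth about $\rho$ to $L$ and nothing to $M$.

The experiment $P^\delta$ also moves beliefs across the valley, so it is worth about $\delta^2/\rho$ to $M$. It is worth about $\rho\delta/m$ to $L$ at a kink. The pair therefore passes as long as $\rho^2\lesssim m\delta$.

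When the $P_k$ are linearly dependent, the kinks can be placed tangent to all the moves that the experiment produces at the uniform prior. Inside the valley, the value to $L$ then drops by a further factor $\rho$. The condition becomes $\rho^3\lesssim m\delta$.

## 4 Families of experiments and exact separability

We give two characterizations in §4.1, apply them in §4.2, and discuss earlier work in §4.3.

### 4.1 Characterization of sufficient families

**Definition 7.** A family $\mathcal E$ of experiments is *sufficient* for a class of DMs if, for all $M$ and $L$ in the class, passing every $P\in\mathcal E$ implies that $M$ is separable over $L$.

Signal spaces are arbitrary in this section.

**Theorem 8.** *A family $\mathcal E$ is sufficient for finite DMs if and only if, for all states $j\ne k$ and every $\eta>0$, some $P\in\mathcal E$ satisfies*
$$\mathbb E\big(\max_iX_i-(1+\eta)\min_iX_i\big)_+<\eta\,\mathbb E|X_j-X_k|. \tag{1}$$
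*When the condition fails, there is a counterexample in which $L$ has two actions.*

Given a unit vector $v\perp\mathbf 1$, write $x^\perp=x-\langle x,v\rangle v$.

**Theorem 9.** *A family $\mathcal E$ is sufficient for all DMs if and only if, for every unit vector $v\perp\mathbf 1$ and every $\eta>0$, some $P\in\mathcal E$ satisfies*
$$\mathbb E\big[|\theta^\perp|^2+|\theta|^3\big]<\eta\,\mathbb E|\theta|^2. \tag{2}$$

Condition (1) asks that each pair of states be distinguished mostly through weak signal realizations. Condition (2) asks for weak signals that isolate every single direction in which beliefs can move.

### 4.2 Gaussian and monotone experiments

Order the states. An experiment with real signals has *monotone likelihood ratios* (MLR) if $X_k(s)X_{k'}(s')\ge X_{k'}(s)X_k(s')$ whenever $k<k'$ and $s<s'$.

**Corollary 10.**

1. *No finite family is sufficient for finite DMs.*
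2. *If the numbers $\mu_k$ are distinct and $t_i\downarrow0$, the Gaussian experiments $(\mathcal N(t_i\mu_k,1))_{k\in\mathcal K}$ are sufficient for finite DMs. Hence so are the MLR experiments.*
3. *If $n\ge3$, the family of all MLR experiments is not sufficient for all DMs.*

*Proof.* 1. As $\eta\to0$, the left side of (1) tends to $\mathbb E(\max X-\min X)\ge\mathbb E|X_j-X_k|$. So a given $P$ violates (1) for all small $\eta$.

2. Fix $\eta$. For small $t$, the integrand on the left of (1) is at most $n$ and vanishes unless $|s|\ge c/t$, where $c>0$. Its expectation is therefore $o(t)$. On the other hand, $\mathbb E|X_j-X_k|=\|P_j-P_k\|_1$ is of order $t$. These experiments are MLR when $\mu$ is increasing.

3. Choose $v$ that is not monotone in $k$. The monotone vectors form a closed cone that meets $\mathbb Rv$ only at $0$, so they satisfy $|x|\le C|x^\perp|$.

Let $X'=\mathbf 1+\theta'$ be an independent copy of $X$. If $|\theta|$ and $|\theta'|$ are at most a small constant $r$, then $\log X-\log X'$ is monotone and is within $Cr|\theta-\theta'|$ of $\theta-\theta'$. In that case $|\theta-\theta'|\le C|\theta^\perp-\theta'^\perp|$. Otherwise $|\theta-\theta'|^2\le4(|\theta|^3+|\theta'|^3)/r$. Hence
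$$2\,\mathbb E|\theta|^2=\mathbb E|\theta-\theta'|^2\le C\,\mathbb E\big[|\theta^\perp|^2+|\theta|^3\big],$$
with $C$ independent of the experiment. So (2) fails for small $\eta$. ∎

### 4.3 Relation with the literature

#### 4.3.1 [DL25], [DL26] and [Whi22]

The characterizations in these papers compare two DMs on all information structures. Theorems 8 and 9 identify the subfamilies of experiments for which De Lara's conclusion remains true. Theorem 5 measures the loss with one experiment. Our counterexamples use both operations of [DL25]: each is the union of a fusion of $L$ with a set of extra options.

#### 4.3.2 [DLG20]

De Lara and Gossner show that weak information has first-order value at a kink of the value function, when it breaks the tie, and second-order value where that function is smoothly curved. Our lower bounds play these two regimes against each other.

#### 4.3.3 [Per00], [AL18] and [Whi24]

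Persico, and Athey and Levin, give sufficient conditions for one monotone decision problem to generate a higher marginal value of information than another. Corollary 10 addresses a converse question: what a comparison on monotone experiments implies about two unrestricted problems.

Whitmeyer [Whi24] identifies a finite decision problem from finitely many comparisons of experiments. This is consistent with Item 1 of Corollary 10, because his experiments are tailored to the problem, whereas ours are fixed in advance.

## 5 Conclusion

How far the hypothesis of De Lara's theorem can be weakened depends on the action sets. With arbitrary action sets, weak signals in every direction are needed. With finite ones, a single coin with distinct biases, at vanishing strengths, is enough. One fixed experiment gives only approximate separability, at the rates of Theorem 5.

Two questions remain open. We have not determined the dependence on $m$ in Item 2 of Theorem 5. Also, the DM $M$ in the examples for Items 1 and 2 has a number of actions that grows as $\delta\to0$, and better rates may hold when both action sets have bounded size.

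## Appendix A. Two tools for the constructions

Below, $c$ and $C$ denote positive constants whose values may change from line to line.

### A.1 Posteriors near the uniform prior

At prior $p$, the posterior is $q=p\circ X/\langle p,X\rangle$. Put $h=q-p$. Since $\mathbb E[\langle p,X\rangle h]=0$, for every vector $g$ we have
$$D_PF(p)=\mathbb E\big[\langle p,X\rangle\,\big(F(p+h)-F(p)-\langle g,h\rangle\big)\big]. \tag{3}$$
When $F$ is convex and $g$ is a subgradient at $p$, we call the inner term the *remainder* of $F$. It is nonnegative.

We have $\langle p,X\rangle=1+\langle p-\bar p,\theta\rangle$ and $h=(p\circ\theta-\langle p-\bar p,\theta\rangle p)/\langle p,X\rangle$. So, in a neighborhood of $\bar p$,
$$\tfrac12\le\langle p,X\rangle\le2,\qquad|h-\theta/n|\le C\,|p-\bar p|\,|\theta|. \tag{4}$$
The neighborhood and $C$ depend only on $n$.

Given a unit vector $v\perp\mathbf 1$, we use the coordinates $u(p)=\langle v,p\rangle$ and $\xi(p)=(p-\bar p)^\perp$.

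### A.2 Localization

**Lemma 11.** *Let $U,V,W$ be continuous convex functions on $\Delta$, and define*
$$\sigma_L=V,\qquad\sigma_M=\max\{U,V+W\},\qquad O=\{p\in\Delta:U(p)-V(p)>W(p)\}.$$
*For every experiment $P$, we have $D_Pf\ge0$ outside $O$, and $D_Pf\ge D_PU-D_PV$ on $O$.*

*Proof.* We have $f=\max\{U-V,W\}$. If $F\le f$ and $F(p)=f(p)$, then $D_Pf(p)\ge D_PF(p)$. Take $F=U-V$ on $O$ and $F=W$ elsewhere, and note that $D_PW\ge0$. ∎

## Appendix B. Proofs

In §B.1–B.3, constants depend only on $P$, and signals with $\pi(s)=0$ are deleted. Taking $\sigma_T=0$ shows that $\Gamma_P\le1$.

In the examples, all affine pieces of $\sigma_M$ and $\sigma_L$ are bounded by a constant on $\Delta$. A common affine change of payoffs then brings the acts into $[0,1]^{\mathcal K}$ and only divides $d$ by a constant.

### B.1 Proof of the lower bounds in Items 1 and 2 of Theorem 5

**Construction.** Choose a signal $s_0$ with $\theta(s_0)\ne0$, and a unit vector $v$ orthogonal to $\mathbf 1$ and to $\theta(s_0)$. In Item 2, choose $v$ with $\sum_kv_kP_k=0$. It is then orthogonal to $\mathbf 1$ and to every $\theta(s)$.

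Fix a small constant $r\in(0,1/2)$, and let $\rho\in(0,1]$ be chosen below. Put $J=m-1$. Put $\gamma=1$ in Item 1 and $\gamma=\rho$ in Item 2. We apply Lemma 11 to
$$U=\sqrt{\rho^2+|\xi|^2}-\rho,\qquad V=\frac\rho J\sum_{i=0}^{J-1}\Big(u-\frac{i\gamma r}{2J}\Big)_+,\qquad W=2\|\xi\|_1+\rho(|u|-2r).$$
The function $V$ has $m$ affine pieces. Since $U\le|\xi|$ and $V\ge0$, every $p\in O$ satisfies $|\xi|+\rho|u|<2r\rho$. Hence $|\xi|\le\rho$ and $|p-\bar p|\le4r$ on $O$.

Fix $p\in O$ and $t\in[\delta,1]$, and consider the experiment $P^t$. If $r$ is small enough, (4) gives $|h|\le Ct$ for every signal, and $|h^\perp|\ge ct$ for the signal $s_0$.

**The value under $U$.** The Hessian of $x\mapsto\sqrt{\rho^2+|x|^2}$ is at least $c/\rho$ on $\{|x|\le2\rho\}$. So the remainder of $U$ is at least $c|h^\perp|^2/\rho$ when $|h^\perp|\le\rho$. By convexity, it is at least $c|h^\perp|$ otherwise. By (3),
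$$D_{P^t}U(p)\ge c\min\{t^2/\rho,\ t\}. \tag{5}$$

**The value under $V$.** Put $\omega=|\langle v,h\rangle|$. As a function of $u$, $V$ has slope jumps $\rho/J$ at points spaced $\gamma r/(2J)$ apart. Its remainder vanishes unless a kink lies in the closed interval between $u(p)$ and $u(q)$. It is always at most
$$\min\Big\{\rho\,\omega,\ \frac{\rho\,\omega}J\Big(1+\frac{2J\omega}{\gamma r}\Big)\Big\}.$$
We claim that
$$D_{P^t}V(p)\le C\rho\,(\gamma t/J+t^2). \tag{6}$$
In Item 1, this follows from $\omega\le Ct$. In Item 2, we have $\langle v,\theta\rangle=0$, so (4) gives $\omega\le C_0t(|u(p)|+\rho)$ for a constant $C_0$. There are two cases.

- If $C_0t>1/2$, the remainder is at most $\rho\omega\le C\rho t^2$.
- Suppose that $C_0t\le1/2$ and that a kink is reached. All kinks lie in $[0,\rho]$, so $|u(p)|\le\rho+(|u(p)|+\rho)/2$. Thus $|u(p)|\le3\rho$ and $\omega\le4C_0\rho t$. The remainder is then at most $C\rho(\rho t/J+\rho t^2)$.

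This proves (6).

**Choice of $\rho$.** By (5), (6) and $J\ge m/2$,
$$\frac{D_{P^t}V(p)}{D_{P^t}U(p)}\le C\Big(\frac{\gamma\rho^2}{m\delta}+\rho\Big).$$
Take $\rho=c_1\min\{1,(m\delta)^{1/2}\}$ in Item 1 and $\rho=c_1\min\{1,(m\delta)^{1/3}\}$ in Item 2. For a small constant $c_1$, the ratio is at most $1/2$. So $D_{P^t}(U-V)(p)$ has a positive lower bound, uniform in $p\in O$ and $t\in[\delta,1]$.

Now replace $U$ by the maximum of finitely many of its tangent affine functions, including $0$. This can only shrink $O$, and a close enough uniform approximation keeps $D_{P^t}(U-V)$ positive on $O$. Then $M$ is finite and, by Lemma 11, the pair passes $P^t$ for all $t\in[\delta,1]$.

**The defect.** On the segment $\{\bar p+uv:|u|\le r\}$, we have $U=0$ and $V+W\le\rho r-\rho r=0$. So $\sigma_M=0$ there. The function $\sigma_L$ vanishes at $u=-r$ and $u=0$, and is at least $\rho r/2$ at $u=r$. Therefore $\varepsilon(M,L)\ge\rho r/4$, and Proposition 3 gives the lower bounds. ∎

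### B.2 Proof of the upper bounds in Items 1 and 2 of Theorem 5

We imitate an arbitrary binary splitting of a belief by alternating two moves that cannot lower the expectation of $f$. One is a splitting within a region where $L$ keeps the same action. The other is a draw of $P^\delta$. The resulting process is a bi-martingale in the sense of Aumann and Hart [AH86]. A convex potential then bounds the number of draws needed.

Let $(M,L)$ be as in Definition 4. Since payoffs lie in $[0,1]$,
$$|f(y)-f(y')|\le\|y-y'\|_1\qquad\text{for all }y,y'\in\mathbb R_+^{\mathcal K}. \tag{7}$$
Put $\rho=A(m\delta)^{1/2}$ in Item 1 and $\rho=Am\delta^{1/3}$ in Item 2. The constant $A\ge1$ will be chosen last, and no other constant depends on it. In both cases $\delta\le\rho^2$. Since $\Gamma_P\le1$, we may assume that $\rho$ is below a small constant.

Fix $x,y\in\Delta$ with positive coordinates and pairwise distinct ratios $x_k/y_k$. Set
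$$p_\lambda=\lambda x+(1-\lambda)y,\qquad\varphi(\lambda)=f(p_\lambda)-\lambda f(x)-(1-\lambda)f(y),$$
and let $\lambda^*$ maximize $\varphi$ on $[0,1]$. Such pairs $(x,y)$ are dense, so by Proposition 3 it suffices to prove $\varphi(\lambda^*)\le C\rho$.

The function $\varphi$ is $4$-Lipschitz and vanishes at $0$ and $1$. Hence $\varphi\le4\rho$ outside $(\rho,1-\rho)$, and we may assume that $\lambda^*\in(\rho,1-\rho)$.

**Step 1: the process.** Let $N=\lceil\rho^2/\delta^2\rceil\le2\rho^2/\delta^2$. Let $Z_0$ be uniform on $[1,1+\rho]^{\mathcal K}$ and let $\theta^1,\theta^2,\dots$ be copies of $\theta$, all independent. Put
$$\Pi_t=(\mathbf 1+\delta\theta^1)\circ\dots\circ(\mathbf 1+\delta\theta^t),\qquad Z_t=Z_0\circ\Pi_t .$$
These vectors are positive. For $t\le N$,
$$\mathbb E(\Pi_{t,k}-1)^2=(1+\delta^2\mathbb E\theta_k^2)^t-1\le e^{2n^2\rho^2}-1.$$
So there is a constant $C_1\ge1$ such that
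$$\mathbb E\|Z_t-\mathbf 1\|_\infty\le C_1\rho\qquad(t\le N). \tag{8}$$
Put $R=8C_1$. We may assume that $R\rho\le1/2$.

For a positive vector $z$, let $B(z)$ be the finite set consisting of $\rho$, $1-\rho$, and the kinks of $\lambda\mapsto\sigma_L(z\circ p_\lambda)$ between them.

Start from $\lambda_{-1}=\lambda^*$. Once $Z_t$ is drawn, let $\lambda_t=\lambda_{t-1}$ if this point belongs to $B(Z_t)$. Otherwise, use fresh randomness to let $\lambda_t$ be one of the two neighbors of $\lambda_{t-1}$ in $B(Z_t)$, with conditional mean $\lambda_{t-1}$. The points $\rho$ and $1-\rho$ are absorbing. Put
$$Y_t=Z_t\circ p_{\lambda_t},\qquad\alpha=\Pr\big(\lambda_N\in\{\rho,1-\rho\}\big).$$

**Step 2: it suffices to show that $\alpha\ge1/2$.** Between neighboring points of $B(z)$, the function $\sigma_L(z\circ p_\lambda)$ is affine in $\lambda$, so $f(z\circ p_\lambda)$ is convex in $\lambda$. Updating $\lambda$ therefore does not lower the expectation of $f$. Updating $Z$ does not lower it either, because the pair passes $P^\delta$. Thus $\mathbb Ef(Y_N)\ge\mathbb Ef(Z_0\circ p_{\lambda^*})$.

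Using (7), (8) and $\mathbb E\lambda_N=\lambda^*$, we get
$$\varphi(\lambda^*)-(1+C_1)\rho\le\mathbb E\varphi(\lambda_N)\le(1-\alpha)\varphi(\lambda^*)+4\rho .$$
Hence $\alpha\,\varphi(\lambda^*)\le(5+C_1)\rho$.

**Step 3: the experiment usually moves beliefs off the kinks.** Call a positive vector $z$ *$\gamma$-transversal* if
$$\mathbb E|\langle b,\theta\rangle|\ge\gamma\|b\|_1$$
for every vector $b=g\circ z\circ p_\lambda$ with $\langle b,\mathbf 1\rangle=0$, where $\lambda\in[0,1]$ and $g$ is a difference of two generating acts of $L$. We claim that, for a small constant $c_2$ and all $t\le N$,
$$\Pr(Z_t\text{ is }\gamma\text{-transversal})\ge\tfrac78,\qquad\text{where }\gamma=\begin{cases}c_2&\text{in Item 1,}\\c_2\rho/m^2&\text{in Item 2.}\end{cases} \tag{9}$$

In Item 1, $\mathbb E|\langle b,\theta\rangle|=\|\sum_kb_kP_k\|_1\ge c_2\|b\|_1$ by linear independence. So every $z$ is transversal.

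In Item 2, suppose that $z$ is not transversal, as witnessed by $g$, $\lambda$ and $b\neq0$. Since $b$ sums to zero, there are states $j,k$ with $b_j\ge\|b\|_1/(2n)$ and $b_k\le-\|b\|_1/(2n)$. Since $P_j\ne P_k$, some signal $s$ has $\theta_j(s)\ne\theta_k(s)$. The number
$$\tau=-\frac{\langle b,\theta(s)\rangle}{\theta_j(s)-\theta_k(s)}$$
satisfies $|\tau|\le C\gamma\|b\|_1$. Adding $\tau$ to $b_j$ and $-\tau$ to $b_k$ makes $b$ orthogonal to both $\mathbf 1$ and $\theta(s)$. This amounts to multiplying $z_j$ and $z_k$ by factors within $C\gamma$ of $1$.

For the modified $z$, the two orthogonality relations are linear equations with the nonzero solution $(\lambda,1-\lambda)$. So their determinant vanishes. This determinant is
$$\begin{aligned}Q(z)&=\langle g,z\circ x\rangle\langle g\circ\theta(s),z\circ y\rangle-\langle g,z\circ y\rangle\langle g\circ\theta(s),z\circ x\rangle\\&=\sum_{i<l}g_ig_l\,(x_iy_l-x_ly_i)\,(\theta_l(s)-\theta_i(s))\,z_iz_l .\end{aligned}$$
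The coefficient of $z_jz_k$ is nonzero, by the choice of $j,k,s$ and of $x,y$.

Fix such a tuple $(g,j,k,s)$. Condition on $\Pi_t$ and on the coordinates of $Z_0$ other than $j$ and $k$. In the two remaining coordinates, the equation $Q(Z_0\circ\Pi_t)=0$ defines a hyperbola with axis-parallel asymptotes, or two axis-parallel lines. In either case, it is a union of two monotone curves.

A monotone curve meets $O(\rho/\gamma)$ cells of a grid of mesh $\gamma$ in a square of side $O(\rho)$. So a uniform point of $[1,1+\rho]^2$ is within $C\gamma$ of these curves with probability $O(\gamma/\rho)$. There are $O(m^2)$ tuples, and a union bound proves (9).

**Step 4: a convex potential.** For each generating act $a$ of $L$, let
$$S_a=\{w\in\mathbb R_+^{\mathcal K}:\langle a,w\rangle=\sigma_L(w)\}.$$
Let $H_a$ be the set of vectors $\ell$ such that $\langle\ell,\cdot\rangle\le0$ on $S_a$ and
$$\langle\ell,w\circ p_\mu\rangle\le1+\|w-\mathbf 1\|_\infty/\rho\qquad\text{for all }w\in\mathbb R_+^{\mathcal K},\ \mu\in[0,1].$$
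Put $\Phi_a=\sup_{\ell\in H_a}\langle\ell,\cdot\rangle$ and $\Phi=\sum_a\Phi_a$. Each $\Phi_a$ is finite and convex on $\mathbb R_+^{\mathcal K}$. Since $0\in H_a$, it is nonnegative and vanishes on $S_a$. By (8),
$$\mathbb E\Phi(Y_N)\le(1+C_1)\,m. \tag{10}$$
Both moves preserve conditional means, so neither lowers the conditional expectation of any $\Phi_a$.

Call the time $t$ *active* if $\lambda_t\in(\rho,1-\rho)$, $\|Z_t-\mathbf 1\|_\infty\le R\rho$, and $Z_t$ is $\gamma$-transversal. We claim that, at an active time,
$$D_{P^\delta}\Phi(Y_t)\ge\frac{\gamma\delta}{4(1+R)}. \tag{11}$$

Write $z=Z_t$ and $\lambda=\lambda_t$. Exchanging $x$ and $y$ if needed, assume that $\lambda\le1/2$. The point $\lambda$ is a kink. Let $a$ be optimal just to its right and $a'$ just to its left, and put
$$g=a'-a,\qquad b=g\circ z\circ p_\lambda,\qquad\beta=\|b\|_1>0.$$
Then $Y_t\in S_a$, $\langle b,\mathbf 1\rangle=0$, and $\langle g,\cdot\rangle\le0$ on $S_a$.

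For $\mu\ge\lambda$, we have $\langle g,z\circ p_\mu\rangle\le0$. For $\mu\le\lambda$, we have $p_\mu\le2p_\lambda$, so $\langle g,z\circ p_\mu\rangle\le2\beta$. For every $\mu$, the inequalities $p_\mu\le p_\lambda/\rho$ and $z\ge\mathbf 1/2$ give $\|g\circ p_\mu\|_1\le2\beta/\rho$. Therefore
$$\langle g,w\circ p_\mu\rangle\le2\beta+\frac{2\beta}\rho\|w-z\|_\infty\le2(1+R)\beta\Big(1+\frac{\|w-\mathbf 1\|_\infty}\rho\Big).$$
So $g/(2(1+R)\beta)\in H_a$. As $\Phi_a(Y_t)=0$ and $\mathbb E\theta=0$, we obtain
$$D_{P^\delta}\Phi_a(Y_t)\ge\frac{\delta\,\mathbb E\langle b,\theta\rangle_+}{2(1+R)\beta}=\frac{\delta\,\mathbb E|\langle b,\theta\rangle|}{4(1+R)\beta}.$$
Transversality now gives (11).

**Step 5: conclusion.** Suppose that $\alpha<1/2$. By (8), Markov's inequality and (9), each $t<N$ is active with probability at least $\frac12-\frac18-\frac18=\frac14$. Summing (11) over $t$ and comparing with (10) gives
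$$\frac{N\gamma\delta}{16(1+R)}\le(1+C_1)m,\qquad\text{hence}\qquad\gamma\rho^2\le16(1+R)(1+C_1)\,m\delta .$$
But $\gamma\rho^2$ equals $c_2A^2m\delta$ in Item 1 and $c_2A^3m\delta$ in Item 2. For a large enough constant $A$, this is a contradiction. So $\alpha\ge1/2$, and Step 2 completes the proof. ∎

### B.3 Proof of Items 3 and 4 of Theorem 5

**Item 3, upper bound.** Identify a belief with its first coordinate. We may assume that $\delta\le1/2$, so that posteriors lie within $C\delta$ of the prior.

Let $\varphi$ be $f$ minus its chord over an interval $[x,y]$. Suppose that the maximum of $\varphi$ on this interval is positive, and let $p$ be the largest maximizer. If all posteriors from $p$ lay in $[x,y]$, then $D_{P^\delta}\varphi(p)\ge0$ would make all of them maximizers. This is impossible, since one of them exceeds $p$. So $p$ is within $C\delta$ of $x$ or $y$, and (7) gives $\varphi(p)\le C\delta$. Proposition 3 concludes.

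**Item 3, lower bound.** Put $u=p_1-1/2$. Apply Lemma 11 to $U=0$, $V=|u|$ and $W=|u|-\kappa\delta$, where $\kappa>0$ is a small constant. On $O$ we have $|u|<\kappa\delta/2$ and $f\le0$.

From a prior in $O$, the experiment $P^t$ moves $u$ by at least $ct$ in expected absolute value, by (4). Since $f\ge W$, the expected posterior value of $f$ is at least $ct-2\kappa\delta$, which is nonnegative for $t\ge\delta$. So the pair passes $P^t$. Splitting $u=0$ into $\pm\kappa\delta/2$ gives $\varepsilon(M,L)\ge\kappa\delta/2$.

**Item 4.** If $P_j=P_k$, take $\sigma_M=0$ and $\sigma_L(p)=\max\{p_j,p_k\}$. Every $P^t$ is worthless to both DMs, and $\varepsilon(M,L)\ge1/2$. ∎

### B.4 Proof of Theorem 8

Let $\tau_\eta(P)$ denote the left side of (1).

**The condition is sufficient.** Suppose that $M$ and $L$ are finite and that $f$ is not convex. The function $f$ is linear on each cell of a finite arrangement of hyperplanes through $0$. It fails to be convex on some segment of positive vectors. We can perturb this segment so that it lies in none of the hyperplanes and avoids their pairwise intersections.

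At a concave kink $y^0$ on the segment, there are a linear function $\ell$ and a vector $g\ne0$, with $\langle g,y^0\rangle=0$, such that
$$F=f-\ell+|\langle g,\cdot\rangle|$$
vanishes on an open cone containing $y^0$. Since $y^0$ is positive, $g$ has two nonzero coordinates $g_j$ and $g_k$. For small $t>0$, the point $y^1=y^0+t(e_j/g_j-e_k/g_k)$ lies in the same cone, where $e_j,e_k$ are the coordinate vectors. It satisfies
$$\langle g,y^1\rangle=0,\qquad\langle g,y^1\circ X\rangle-\langle g,y^0\circ X\rangle=t(X_j-X_k).$$

Let $X'$ be obtained by capping the coordinates of $X$ at $(1+\eta)\min X$. For small $\eta$, each vector $y^i\circ X'$ is zero or lies in the cone. As $F$ is Lipschitz, $\mathbb E|F(y^i\circ X)|\le C\tau_\eta(P)$, with $C$ independent of $\eta$ and $P$. Hence
$$D_Pf(y^0)+D_Pf(y^1)\le-t\,\mathbb E|X_j-X_k|+2C\tau_\eta(P).$$
For small $\eta$ and $P$ as in (1), the right side is negative. So the pair does not pass $P$.

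**The condition is necessary.** Suppose that, for some $j\ne k$ and $\eta>0$, every $P\in\mathcal E$ has $\tau_\eta(P)\ge\eta\,\mathbb E|X_j-X_k|$. Put $\omega=\sqrt{1+\eta}$, and apply Lemma 11 to
$$U=0,\qquad V(y)=\frac\eta\omega|y_j-y_k|,\qquad W(y)=\max_iy_i-\omega\min_iy_i .$$
Then $M$ is finite and $L$ has two actions. Near $\bar p$ we have $f=-V$, which is not convex.

A belief in $O$ has $W<0$, so it is a multiple of a vector $y$ with coordinates in $[1,\omega]$. We have $\sigma_M(y)=0$ and $\sigma_M\ge W_+$, so
$$D_P\sigma_M(y)\ge\mathbb E(\max X-\omega^2\min X)_+=\tau_\eta(P).$$
Moreover, $|y_jX_j-y_kX_k|\le\omega|X_j-X_k|+|y_j-y_k|X_k$, which gives $D_PV(y)\le\eta\,\mathbb E|X_j-X_k|$. So $D_Pf\ge0$ on $O$ as well, and the pair passes every $P\in\mathcal E$. ∎

### B.5 Proof of Theorem 9

**The condition is sufficient.** Suppose that $(M,L)$ passes every $P\in\mathcal E$. Let $\chi$ be a smooth probability density supported near $\mathbf 1$, and put $F(y)=\int f(y\circ z)\chi(z)\,dz$. Then $F$ is positively homogeneous, is smooth on positive vectors, and satisfies $D_PF\ge0$ for all $P\in\mathcal E$.

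Fix a positive vector $y$, and let $H$ be the Hessian of $x\mapsto F(y\circ x)$ at $\mathbf 1$. For a unit vector $v\perp\mathbf 1$,
$$\big|H(\theta,\theta)-H(v,v)|\theta|^2\big|\le C|\theta||\theta^\perp|.$$
The second-order Taylor remainder is $O(|\theta|^3)$ uniformly on $n\Delta$, because the function is smooth near $\mathbf 1$ and bounded on $n\Delta$. For $\eta\le1$ and $P$ as in (2), the Cauchy–Schwarz inequality gives
$$0\le D_PF(y)\le\big(\tfrac12H(v,v)+C\sqrt\eta\big)\,\mathbb E|\theta|^2,$$
where $\mathbb E|\theta|^2>0$. Letting $\eta\to0$, we get $H(v,v)\ge0$.

Homogeneity gives $H\mathbf 1=0$, so $H$ is positive semidefinite, and $F$ is convex on positive vectors. Shrinking the support of $\chi$ and using continuity shows that $f$ is convex. Theorem 1 applies.

**The condition is necessary.** Suppose that, for some $v$ and $\eta$, inequality (2) fails for every $P\in\mathcal E$. For small $r,\kappa>0$, apply Lemma 11 to
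$$U=|\xi|^2+|p-\bar p|^3,\qquad V=\kappa u^2,\qquad W=4(|p-\bar p|-r).$$
Since $U\le2|p-\bar p|$ on $\Delta$, every $p\in O$ satisfies $|p-\bar p|<2r$. By (4), at such a prior,
$$c|\theta|\le|h|\le C|\theta|,\qquad|h^\perp|^2\ge c|\theta^\perp|^2-Cr^2|\theta|^2,$$
with constants depending only on $n$.

The Hessian of $x\mapsto|x|^3$ is at least $3|x|$ times the identity. So its remainder is at least $3|h|^2\int_0^1(1-t)|x+th|\,dt\ge c|h|^3$. By (3), for $p\in O$ and $P\in\mathcal E$,
$$D_P(U-V)(p)\ge c\,\mathbb E\big[|\theta^\perp|^2+|\theta|^3\big]-C(r^2+\kappa)\,\mathbb E|\theta|^2\ge\big(c\eta-C(r^2+\kappa)\big)\mathbb E|\theta|^2 .$$
For small $r$ and $\kappa$, the pair therefore passes every $P\in\mathcal E$. Yet $f(\bar p+tv)=|t|^3-\kappa t^2$ for small $|t|$, so $f$ is not convex. ∎

## References

[AH86] R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54:159–180, 1986.

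[AL18] S. Athey and J. Levin. The value of information in monotone decision problems. *Research in Economics*, 72(1):101–116, 2018.

[DL25] M. De Lara. Increasing value of information implies separable utility. arXiv:2510.11102, 2025.

[DL26] M. De Lara. Adding decision problem makes information more valuable. arXiv:2603.12763, 2026.

[DLG20] M. De Lara and O. Gossner. Payoffs-beliefs duality and the value of information. *SIAM Journal on Optimization*, 30(1):464–489, 2020.

[GKR68] D. Gale, V. Klee and R. T. Rockafellar. Convex functions on convex polytopes. *Proceedings of the American Mathematical Society*, 19(4):867–873, 1968.

[HU52] D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proceedings of the American Mathematical Society*, 3:821–828, 1952.

[JO84] R. A. Jones and J. M. Ostroy. Flexibility and uncertainty. *Review of Economic Studies*, 51(1):13–32, 1984.

[Per00] N. Persico. Information acquisition in auctions. *Econometrica*, 68(1):135–148, 2000.

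[Whi22] M. Whitmeyer. Making information more valuable. arXiv:2210.04418, 2022.

[Whi24] M. Whitmeyer. Can one hear the shape of a decision problem? arXiv:2403.06344, 2024.
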